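# Existence and Uniqueness of Proper Scoring Rules of Hyvärinen Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every convex function $F$ on $\mathbb R^d$ defines an entropy $\Phi_F(p)=\int p\,F(\nabla\ln p)\,dx$, and the quadratic case underlies score matching. We determine, in every dimension and with no regularity assumed of $F$, when $\Phi_F$ has a proper scoring rule on smooth positive densities. This happens if and only if $\nabla F$ is locally Hölder continuous and $F$ has an absolutely continuous derivative along every smooth curve. The rule is then unique and local of order two. For densities of class $C^m$ the critical Hölder exponent is $1/(m-1)$, endpoint included. We also show that these rules exhaust the proper scoring rules given by a locally integrable function of the gradient and Hessian of the log-density. The main tool is a sharp bound on the total variation of $\operatorname{div}\nabla F(\nabla u)$, which holds although the field $\nabla F(\nabla u)$ need not have bounded variation.

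## 1 Introduction

Proper scoring rules serve both to rank forecasts and to fit models. Those that can be computed without a normalising constant, above all the rule of Hyvärinen (2005), are now widely used in statistics and machine learning. The usual way to design such a rule is to choose a convex entropy and differentiate it. In this paper we find exactly when this succeeds for entropies built from the gradient of the log-density.

### 1.1 Definitions

A *prediction set* $\mathcal P$ is a convex set of probability densities on $\mathbb R^d$, and $\mathcal P^+$ denotes the cone of their positive multiples. We write $p\cdot f=\int pf\,dx$. A function $f$ is *$\mathcal P$-integrable* if $p\cdot|f|<\infty$ for all $p\in\mathcal P$. Such functions form the space $\mathcal L(\mathcal P)$, in which we identify functions that agree almost everywhere.

A *scoring rule* is a 0-homogeneous map $S:\mathcal P^+\to\mathcal L(\mathcal P)$. It is *proper* if
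$$p\cdot S(q)\le p\cdot S(p),\qquad p,q\in\mathcal P^+,$$
and *strictly proper* if equality forces $p$ and $q$ to be proportional. The *entropy* of a proper rule is the sublinear function $\Phi(p)=p\cdot S(p)$.

Conversely, a sublinear $\Phi$ *has a proper scoring rule* if it arises in this way. By Hendrickson and Buehler (1971), this means that at each $q$ there is a *$\mathcal P$-integrable subgradient*, that is, some $q^*\in\mathcal L(\mathcal P)$ with $\Phi(p)\ge p\cdot q^*$ for all $p\in\mathcal P^+$ and equality at $p=q$. For surveys see Gneiting and Raftery (2007) and Waghmare and Ziegel (2025).

### 1.2 Motivation and Scope of the Paper

Ovcharov (2015) asked when an entropy has a proper scoring rule and when that rule is unique. He expressed both properties through directional derivatives and verified them for the Hyvärinen entropy by computing its derivative. His existence criterion asks for an integrable function below the directional derivative, and so leaves open how to recognise the entropies that have one.

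Usable criteria are known for finitely many outcomes (Waggoner, 2021) and for monotone convex functions on solid function spaces (Owari, 2014). Solid spaces are closed under multiplication by indicator functions, so these results do not reach the cones of smooth densities on which score matching takes place.

On such cones we consider the entropies
$$\Phi_F(p)=\int_{\mathbb R^d}p\,F(\nabla\ln p)\,dx,\qquad F:\mathbb R^d\to\mathbb R\ \text{convex}.$$
These are all the functionals $\int\phi(p,\nabla p)\,dx$ with a finite sublinear integrand. The Hyvärinen entropy corresponds to $F(\xi)=|\xi|^2$. For smooth $F$, integration by parts gives the proper scoring rule
$$S_F(q)=F(\nabla u)-\nabla u\cdot\nabla F(\nabla u)-\operatorname{div}\nabla F(\nabla u),\qquad u=\ln q.\tag{1}$$
On the real line, Parry, Dawid and Lauritzen (2012) and Ehm and Gneiting (2012) characterised local rules, among them (1), under differentiability assumptions. Multivariate rules appear in Parry (2016) and Shetty et al. (2026).

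For a general convex $F$ the last term in (1) is at best a distribution, whereas a score must be a function of the outcome. We show that there are exactly two obstructions. A smooth log-density may oscillate so often that this term has infinite mass, or its gradient may be confined to a curve along which $F$ has a singular second derivative. When neither can happen, the rule exists, and it is automatically unique and local. This leads to a classification of the translation-invariant, normalisation-free rules of order two that assumes neither continuity nor boundedness of the score.

In one dimension the underlying estimate follows from known bounds on the oscillation of smooth functions (Laczkovich and Preiss, 1985). For $F(\xi)=|\xi|^r$ it follows from the regularity of roots of smooth functions (Tarama, 2000; Ghisi and Gobbino, 2013). For Lipschitz $\nabla F$ there is the chain rule of Ambrosio and Dal Maso (1990). In general no chain rule is available, because $\nabla F(\nabla u)$ can fail to have bounded variation (Example B.1). Our argument combines the convexity of $F$ with the symmetry of the Hessian of $u$ to control the divergence alone.

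Section 2 introduces the prediction cones and the two conditions on $F$. Section 3 states the results, Section 4 applies them to three families of entropies, and Section 5 concludes. Proofs are collected in Appendix A, and Appendix B contains the example just mentioned.

## 2 Notation and Preliminaries

Throughout, $F:\mathbb R^d\to\mathbb R$ is convex and $m\in\{2,3,\dots,\infty\}$. Let $\mathcal P_m^+$ be the convex cone of positive integrable functions $p\in C^m(\mathbb R^d)$ such that $\partial^\beta p/p$ is bounded for each multi-index with $|\beta|\le m$. Equivalently, each derivative of $\ln p$ of order between $1$ and $m$ is bounded. The probability densities in this cone form $\mathcal P_m$.

With this choice $\Phi_F$ is finite and sublinear without any growth condition on $F$. Gaussian tails are discussed at the end of Section 3. By a cutoff argument, any $C^m$ function defined near a closed ball agrees on that ball with $\ln q$ for some $q\in\mathcal P_m^+$.

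We call $q^*\in L^1_{\rm loc}$ a *weak subgradient* of $\Phi$ at $q$ if
$$\Phi(q+h)-\Phi(q)\ge h\cdot q^*\quad\text{for all }h\in C_c^\infty\text{ with }q+h>0.$$
Every $\mathcal P_m$-integrable subgradient is a weak subgradient.

**Lemma 2.1.** *Suppose that $\Phi_F$ has a weak subgradient at every $q\in\mathcal P_m^+$. Then $F\in C^1$, and the weak subgradient at $q$ equals the distribution $S_F(q)$. In particular, $\operatorname{div}\nabla F(\nabla u)\in L^1_{\rm loc}$ for every $C^m$ function $u$ on an open set.*

**Definition 2.2.** We consider the following conditions on $F$.

- $(\mathrm H_m)$: $F$ is differentiable, and on each bounded set $\nabla F$ is Hölder continuous of order $1/(m-1)$. For $m=\infty$ we ask for some positive order, which may depend on the set.
- $(\mathrm A_m)$: for every $C^m$ curve $\gamma$ from an open interval to $\mathbb R^d$, the function $F\circ\gamma$ has a locally absolutely continuous derivative.

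The next lemma helps to verify the second condition.

**Lemma 2.3.** *Let $F\in C^1$, let $\gamma$ be a $C^2$ curve, and put $f=F\circ\gamma$. If $f'$ maps null sets to null sets, then $f'$ is locally absolutely continuous. This is the case if*

*(a) $f'$ is locally absolutely continuous on an open set and vanishes outside it; or*

*(b) $\mathbb R^d$ is a countable union of sets on each of which $\nabla F$ is Lipschitz.*

Let $\mathrm{Sym}_n$ be the space of real symmetric $n\times n$ matrices, with the operator norm $\|\cdot\|$. Functions of $B\in\mathrm{Sym}_n$, including $|B|$, are defined by spectral calculus. The map $B\mapsto\psi(B)$ is smooth when $\psi$ is. We write $B^\dagger$ for the Moore–Penrose inverse.

We need a substitute for $\operatorname{tr}(D^2F(\xi)B)$ that uses $F$ only on the affine space $\xi+\operatorname{ran}B$. If $y\mapsto F(\xi+By)$ has a second-order Taylor expansion at $0$ with Hessian $N$, set
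$$L_F(\xi,B)=\operatorname{tr}(NB^\dagger),$$
and otherwise set $L_F(\xi,B)=0$. This is a Borel function. By Alexandrov's theorem (Evans and Gariepy, 1992), a convex function has a second-order expansion almost everywhere, with Hessian equal to the density of the absolutely continuous part of its distributional Hessian. Hence $L_F(\xi,B)=\operatorname{tr}(D^2F(\xi)B)$ for almost every $\xi$ and all $B$, and $L_F$ is locally integrable.

## 3 Main Results

Our first theorem settles existence and uniqueness on smooth densities.

**Theorem 3.1.** *The entropy $\Phi_F$ has a proper scoring rule on $\mathcal P_\infty^+$ if and only if $F$ satisfies $(\mathrm H_\infty)$ and $(\mathrm A_\infty)$. The rule is then unique and equals $S_F$. It is local of order two: with $u=\ln q$,*
$$S_F(q)=F(\nabla u)-\nabla u\cdot\nabla F(\nabla u)-L_F(\nabla u,D^2u)\quad\text{a.e.}\tag{2}$$
*If $F$ is strictly convex, the rule is strictly proper.*

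Neither condition implies the other, and curves cannot be replaced by straight lines in $(\mathrm A_\infty)$; see Section 4. For densities of finite smoothness there is an exact trade-off between the number of derivatives and the Hölder exponent.

**Theorem 3.2.** *Let $m$ be finite.*

*(a) If $\Phi_F$ has a proper scoring rule on $\mathcal P_m^+$, then this rule is $S_F$, and $F$ satisfies $(\mathrm H_m)$ and $(\mathrm A_m)$.*

*(b) If $F$ satisfies $(\mathrm H_m)$ and, when $m\ge3$, also $(\mathrm A_{m-1})$, then $S_F$ is a proper scoring rule on $\mathcal P_m^+$ with entropy $\Phi_F$.*

The next result starts from the score and makes no assumption on the form of the entropy.

**Theorem 3.3.** *A map $S$ on $\mathcal P_\infty^+$ is a proper scoring rule of the form*
$$S(q)=s(\nabla\ln q,D^2\ln q),$$
*with $s$ Borel and locally integrable on $\mathbb R^d\times\mathrm{Sym}_d$, if and only if $S=S_F$ for a convex function $F$ satisfying $(\mathrm H_\infty)$ and $(\mathrm A_\infty)$.*

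All three theorems rest on the following estimate. Let $Q=(-1,1)^d$ and $Q'=[-2,2]^d$.

**Theorem 3.4.** *Let $3\le m<\infty$, $\alpha=1/(m-1)$ and $u\in C^m(\mathbb R^d)$. Suppose that $F$ is differentiable and that $|\nabla F(\xi)-\nabla F(\xi')|\le K|\xi-\xi'|^\alpha$ on a neighbourhood of $\nabla u(Q')$. Then $\operatorname{div}\nabla F(\nabla u)$ is a measure on $Q$, and*
$$|\operatorname{div}\nabla F(\nabla u)|(Q)\le C_{d,m}\,K\,\|D^2u\|_{C^{m-2}(Q')}^{\alpha}.\tag{3}$$
*If, in addition, the restriction of $F\circ\nabla u$ to every line has a locally absolutely continuous derivative, then this measure has the density $L_F(\nabla u,D^2u)$.*

Since (3) is explicit, other tail conditions are easy to treat. Let $m$ be finite, and suppose that the Hölder constant of $\nabla F$ on the ball of radius $R$ grows polynomially in $R$. Then Theorem 3.2 holds, with the same proof, on the cone of rapidly decreasing positive $C^m$ functions for which each $\partial^\beta p/p$, $|\beta|\le m$, has polynomial growth. This cone contains the Gaussians.

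## 4 Applications

We now make the criterion explicit for three families of entropies.

### 4.1 Univariate and Isotropic Entropies

Let $\varphi$ be convex on $\mathbb R$. Suppose either that $d=1$ and $F=\varphi$, or that $\varphi$ is even and $F(\xi)=\varphi(|\xi|)$. For every $m$, *the entropy $\Phi_F$ has a proper scoring rule on $\mathcal P_m^+$ if and only if $\varphi$ satisfies $(\mathrm H_m)$ and $\varphi'$ is locally absolutely continuous.*

Necessity follows by restricting $F$ to a line through the origin. For sufficiency, take first $d=1$. A $C^2$ curve is a local diffeomorphism where $\gamma'\ne0$, so Lemma 2.3(a) gives $(\mathrm A_2)$. In the isotropic case we apply this to $|\gamma|$ on the set $\{\gamma\neq0\}$ and use Lemma 2.3(a) again. Finally, $\nabla F(\xi)=\varphi'(|\xi|)\xi/|\xi|$ inherits the Hölder exponent of $\varphi'$, because $\varphi'(0)=0$.

For example, let $r\ge1$ and let $m$ be finite. The generalised Fisher information $\int|\nabla p|^rp^{1-r}dx$ has a proper scoring rule on $\mathcal P_m^+$ precisely when
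$$\frac1r+\frac1m\le1 .$$
The total variation, $r=1$, has none even on $\mathcal P_\infty^+$.

If $\varphi'(t)=\operatorname{sgn}t/\ln(1/|t|)$ near $0$ and $\varphi$ is smooth elsewhere, then $(\mathrm A_\infty)$ holds and $(\mathrm H_\infty)$ fails. If $d=1$ and $\varphi'$ is the Cantor function, the reverse is true. Both entropies have two-sided derivatives along every test function, yet neither has a proper scoring rule.

### 4.2 Semialgebraic Entropies

If $F$ is semialgebraic, then *$\Phi_F$ has a proper scoring rule on $\mathcal P_\infty^+$ if and only if $F$ is differentiable, and on $\mathcal P_m^+$ if and only if $(\mathrm H_m)$ holds.*

Indeed, if $F$ is differentiable, then $\nabla F$ is continuous and semialgebraic. It is therefore Hölder continuous on compact sets by the Łojasiewicz inequality. Moreover, $\mathbb R^d$ splits into finitely many $C^1$ submanifolds on each of which $\nabla F$ is $C^1$ (Bochnak et al., 1998). Lemma 2.3(b) now gives $(\mathrm A_2)$.

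Thus Huber's function yields a unique rule, whereas for $d\ge2$ the squared $\ell^1$ and $\ell^\infty$ norms yield none.

### 4.3 Mixtures of Total Variations

Let $d=2$ and $\gamma(t)=(t,t^2)$, and let $\mu$ be the Cantor measure. The entropy
$$\Phi(p)=\iint|\nabla p-\gamma(\tau)p|\,dx\,d\mu(\tau)$$
corresponds to $F(\xi)=\int|\xi-\gamma(\tau)|\,d\mu(\tau)$. An interval of length $r$ has $\mu$-measure $O(r^\sigma)$, where $\sigma=\ln2/\ln3$. Hence
$$|\nabla F(\xi)-\nabla F(\xi')|\le2\int\min\Big(1,\frac{|\xi-\xi'|}{|\xi-\gamma(\tau)|}\Big)d\mu(\tau)\le C|\xi-\xi'|^\sigma .$$
The function $F$ is smooth off the parabola, which meets each line at most twice. So $F$ has a locally absolutely continuous derivative on every line.

On the other hand,
$$F(\gamma(t))=\int|t-\tau|\sqrt{1+(t+\tau)^2}\,d\mu(\tau).$$
The second derivative of this function is $2\sqrt{1+4t^2}\,\mu$ plus a locally bounded function. Thus $(\mathrm A_\infty)$ fails, and $\Phi$ has no proper scoring rule.

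## 5 Conclusion

For first-order translation-invariant entropies on smooth densities, the existence of a proper scoring rule can be read off from the integrand, and uniqueness and locality follow from existence. For finite $m\ge3$ the Hölder exponent is exact, but our necessary and sufficient conditions differ by one derivative in the class of test curves. The difference disappears for the families in Sections 4.1 and 4.2; we have not closed it in general. Integrands that depend on the outcome or on higher derivatives are not covered.

## Appendix A. Proofs

We use the following known inequality, which is trivial for $k=1$ (Tarama, 2000; Ghisi and Gobbino, 2013). For an integer $k\ge1$ and a real function $b\in C^k([0,1])$,
$$\int_{\{b\ne0\}}|b'|\,|b|^{1/k-1}\,dt\le C_k\|b\|_{C^k}^{1/k}.\tag{4}$$
Our first lemma is a matrix version of (4). Its proof adapts the covering and splitting scheme that Parusiński and Rainer (2018) devised for roots of polynomials.

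**Lemma A.1.** *Let $k\ge1$ and $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. For $B\in C^k([0,1];\mathrm{Sym}_n)$ and a Borel set $J\subset[0,1]$, put*
$$V(B,J)=\int_J\int_0^\infty\epsilon^{1/k}\Big\|\frac d{dt}\psi(B(t)/\epsilon)\Big\|\frac{d\epsilon}\epsilon\,dt .$$
*Then $V(B,[0,1])\le C\|B\|_{C^k}^{1/k}$, where $C$ depends only on $n$, $k$ and $\psi$.*

*Proof.* We use induction on $n$, the case $n=0$ being empty. The quantity $V$ is homogeneous of degree $1/k$ in $B$ and invariant under reparametrisation. Assume $\|B\|_{C^k}=1$, and define the measure
$$d\nu=\big(1+\|B'\|\,\|B\|^{1/k-1}\mathbf 1_{\{B\ne0\}}\big)\,dt .$$
Each entry $b$ of $B$ satisfies $|b|\le\|B\|$, and $b'=0$ almost everywhere on $\{b=0\}$. Hence (4) gives $1\le\nu([0,1])\le C$.

Let $c\in(0,1)$ be a small constant depending on $n$ and $k$. Fix $t_0$ with $\beta=\|B(t_0)\|>0$. Choose a closed interval $J$, a neighbourhood of $t_0$ in $[0,1]$, with $\nu(J)=c\beta^{1/k}$. On $J$ the function $\|B\|^{1/k}$ varies by at most $c\beta^{1/k}$, so $0<\|B\|\le2^k\beta$ there. Consequently
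$$\int_J\|B'\|\,dt\le2^kc\beta,\qquad |J|^k\le\beta .$$
Let $\tilde B$ be $B|_J/\beta$, reparametrised affinely over $[0,1]$. It stays within $2^kc$ of $B_0=B(t_0)/\beta$, and $\|\tilde B^{(k)}\|\le1$. Interpolation gives $\|\tilde B\|_{C^k}\le C$.

Since $\|B_0\|=1$, one of the intervals $(j/n,(j+1)/n)$, $0\le j<n$, contains the modulus of no eigenvalue of $B_0$. Let $\theta$ be its midpoint. Let $\Pi$ and $\Pi_0$ be the spectral projections of $\tilde B$ and $B_0$ for the eigenvalues of modulus greater than $\theta$. For small $c$, the Riesz formula gives $\|\Pi\|_{C^k}\le C$ and $\|\Pi-\Pi_0\|\le1/2$. The matrix
$$U=\big(\Pi\Pi_0+(I-\Pi)(I-\Pi_0)\big)\big(I-(\Pi-\Pi_0)^2\big)^{-1/2}$$
is orthogonal and satisfies $U\Pi_0=\Pi U$ (Kato, 1995, Chapter I). Thus
$$\tilde B=U(B_1\oplus B_2)U^{T},$$
with $U$, $B_1$ and $B_2$ bounded in $C^k$. The eigenvalues of $B_1$ have moduli in $[\theta,2]$, and $B_2$ has size less than $n$.

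Now differentiate $\psi(\tilde B/\epsilon)=U\big(\psi(B_1/\epsilon)\oplus\psi(B_2/\epsilon)\big)U^T$. The terms containing $U'$ are bounded and vanish for large $\epsilon$. The block $\psi(B_1/\epsilon)$ vanishes unless $\epsilon$ lies in a fixed compact subset of $(0,\infty)$. The block $B_2$ is covered by the induction hypothesis. Hence $V(\tilde B,[0,1])\le C$, that is,
$$V(B,J)\le C\beta^{1/k}\le C'\nu(J).$$

Any compact subset of $\{B\ne0\}$ is covered by finitely many such intervals, with each point in at most two of them. Summing gives $V(B,\{B\ne0\})\le2C'\nu([0,1])$. The set $\{B=0\}$ contributes nothing, because $\psi$ vanishes near $0$. ∎

*Proof of Lemma 2.1.* Let $F'(\xi;\eta)$ denote the one-sided directional derivative of $F$. For $q=e^u$ and $h\in C_c^\infty$, dominated convergence shows that a weak subgradient satisfies
$$h\cdot q^*\le\lim_{t\to0^+}\frac{\Phi_F(q+th)-\Phi_F(q)}t=\int\big(hF(\nabla u)+F'(\nabla u;\nabla h-h\nabla u)\big)dx .\tag{5}$$

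Suppose that $F$ is not differentiable at $\xi_0$. After a rotation, $f(t)=F(\xi_0+te_1)$ has $f'(0+)>f'(0-)$. Choose $q$ with $u=\xi_0\cdot x+x_1^2/2$ near the origin. Take $h=\tau(x_1/\delta)\zeta(x_2,\dots,x_d)$, where $\tau$ and $\zeta$ are test functions of small support, $\tau(0)=1$ and $\int\zeta=1$. The functions $h,\partial_2h,\dots,\partial_dh$ are bounded uniformly in $\delta$ and supported in a set of measure $O(\delta)$. So the right side of (5) equals
$$\int f'(\delta y)\tau'(y)\,dy+O(\delta),$$
which tends to $f'(0-)-f'(0+)<0$ as $\delta\to0$. The left side tends to $0$, a contradiction.

Thus $F$ is differentiable, and hence $C^1$. The right side of (5) is then the value of the distribution $S_F(q)$ at $h$. As in the uniqueness argument of Ovcharov (2015), applying (5) to $h$ and $-h$ gives $q^*=S_F(q)$. ∎

*Proof of Lemma 2.3.* Mollifications $F_j$ of $F$ satisfy $(F_j\circ\gamma)''\ge\nabla F_j(\gamma)\cdot\gamma''$. Hence $f''$ is locally bounded below as a distribution, and the continuous function $f'$ has locally bounded variation. The first claim is now the Banach–Zarecki theorem. In case (a) the hypothesis is immediate. In case (b) the domain is a countable union of sets on which $f'$ is Lipschitz. ∎

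*Proof of Theorem 3.4.* Put $k=m-2$, $B=D^2u$ and $Z=\nabla F(\nabla u)$, so that $\alpha=1/(k+1)$. Replacing $u$ by $u/M$ and $F$ by $F(M\,\cdot)/M$ leaves $Z$ and $L_F(\nabla u,B)$ unchanged and multiplies $K$ by $M^\alpha$. The case $B\equiv0$ on $Q'$ being trivial, we may assume $\|B\|_{C^k(Q')}=1$.

Fix a smooth, even, nonzero function $\psi$ with $0\le\psi\le1$, supported in $\{1/2\le|\lambda|\le1\}$, and let $\psi_1(\lambda)=\lambda\psi(\lambda)$. Set $E_\epsilon=\{x\in Q':\psi(B/\epsilon)\ne0\}$ and
$$w(\epsilon)=|E_\epsilon|+\epsilon^{1/k}\sum_{l=1}^d\int_{Q'}\big(\|\partial_l\psi(B/\epsilon)\|+\|\partial_l\psi_1(B/\epsilon)\|\big)dx .$$
This function does not depend on $F$ and vanishes for $\epsilon>2$. For each $x$, the set $\{\epsilon:x\in E_\epsilon\}$ has measure at most $d\ln2$ with respect to $d\epsilon/\epsilon$. Applying Lemma A.1 on the segments of $Q'$ parallel to the axes, we obtain
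$$\int_0^\infty w(\epsilon)\frac{d\epsilon}\epsilon\le C.\tag{6}$$

*Step 1: smooth $F$.* Here $DZ=AB$, where $A=D^2F(\nabla u)\ge0$. Let $0\le\eta\le1$ be smooth, equal to $1$ on $Q$, and supported in the interior of $Q'$. For $\epsilon\le2$ and a coordinate vector $e_i$, define the $C^1$ vector fields
$$X=\eta\,\psi(B/\epsilon)e_i,\qquad Y=\eta\,\psi_1(B/\epsilon)e_i .$$
They satisfy $|X|,|Y|\le1$ and $BX=\epsilon Y$. In particular, $Y\cdot\partial_XZ=\epsilon\,Y\cdot AY\ge0$.

Let $\phi_t$ be the flow of $X$, which preserves $Q'$, and let $T=\epsilon^{1/k}$. Along the flow, $\nabla u$ moves with speed $|BX|\le\epsilon$. Therefore
$$|Z\circ\phi_t-Z|\le K(\epsilon T)^\alpha=KT,\qquad0\le t\le T .$$
The average $\bar Z=T^{-1}\int_0^TZ\circ\phi_t\,dt$ is $C^1$ and satisfies
$$|Z-\bar Z|\le KT,\qquad|\partial_X\bar Z|=\frac{|Z\circ\phi_T-Z|}T\le K .$$
Integration by parts gives
$$\int Y\cdot\partial_XZ\,dx=\int Y\cdot\partial_X\bar Z\,dx-\sum_{l=1}^d\int(Z-\bar Z)_l\operatorname{div}(Y_lX)\,dx\le CKw(\epsilon).$$
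Summing over $i$, we find
$$\epsilon\int_Q\operatorname{tr}\big(A\,\psi_1(B/\epsilon)^2\big)dx\le CKw(\epsilon).$$

For real $\lambda$ we have $\int_0^\infty\psi_1(\lambda/\epsilon)^2d\epsilon=|\lambda|\int_0^\infty\psi^2$, and only $\epsilon\le2|\lambda|$ contributes. Integrating the last inequality over $(0,2\delta)$ against $d\epsilon/\epsilon$ therefore yields
$$\int_Q\operatorname{tr}\big(A\,|B|\,\mathbf 1_{[-\delta,\delta]}(B)\big)dx\le K\rho(\delta),\qquad\rho(\delta)=C\int_0^{2\delta}w(\epsilon)\frac{d\epsilon}\epsilon .\tag{7}$$
By (6), $\rho$ is bounded by a constant depending on $d$ and $m$, and $\rho(\delta)\to0$ as $\delta\to0$. Since $|\operatorname{div}Z|=|\operatorname{tr}(AB)|\le\operatorname{tr}(A|B|)$, the case $\delta=1$ gives (3).

*Step 2: general $F$.* Let $F_j$ be mollifications of $F$, with corresponding $Z_j$ and $A_j$. For large $j$ they satisfy (7) with the same $K$, and $Z_j\to Z$ locally uniformly. This proves (3).

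Assume now the additional hypothesis, and put $G=F\circ\nabla u$. We have
$$BA_jB=D^2(F_j\circ\nabla u)-\sum_l(Z_j)_l\,D^2\partial_lu .$$
The left side is positive semidefinite, and it is bounded in $L^1(Q)$ by (7). Hence $G+C_u|x|^2$ is convex on $Q$ for some constant $C_u$, and $BA_jB$ converges weakly as a measure on $Q$ to
$$N=D^2G-\sum_lZ_l\,D^2\partial_lu .$$
For a unit vector $e$, the positive measure $\partial_e^2G+2C_u$ is the integral of the corresponding one-dimensional measures over the lines parallel to $e$. These are absolutely continuous by hypothesis, so by Fubini's theorem $\partial_e^2G$ charges no null set. Polarisation gives $N\in L^1(Q)$.

Let $0\le\chi\le1$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. The function $g_\delta(\lambda)=(1-\chi(\lambda/\delta))/\lambda$ is smooth, and
$$\operatorname{div}Z_j=\operatorname{tr}\big(BA_jB\,g_\delta(B)\big)+\operatorname{tr}\big(A_jB\chi(B/\delta)\big).$$
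By (7), the last term has norm at most $K\rho(\delta)$ in $L^1(Q)$. Letting $j\to\infty$, we see that $\operatorname{div}Z$ lies within $K\rho(\delta)$, in total variation, of the integrable function $\operatorname{tr}(Ng_\delta(B))$. As $\delta\to0$, we have $g_\delta(B)\to B^\dagger$ pointwise. Thus $\operatorname{div}Z$ is absolutely continuous, with density $\operatorname{tr}(NB^\dagger)$.

*Step 3: the density.* By Alexandrov's theorem, $G$ has a second-order expansion with Hessian $D^2G(x)$ at almost every $x\in Q$. Fix such an $x$, and put $\xi=\nabla u(x)$. Since $F\in C^1$ and $u\in C^3$,
$$G(x+y)=F(\xi+B(x)y)+\tfrac12\sum_lZ_l(x)\,y\cdot D^2\partial_lu(x)\,y+o(|y|^2).$$
So $y\mapsto F(\xi+B(x)y)$ has a second-order expansion at $0$ with Hessian $N(x)$. Therefore $\operatorname{tr}(NB^\dagger)=L_F(\nabla u,B)$ at $x$. ∎

*Proof of Theorems 3.1 and 3.2.*

*Sufficiency.* Let $q=e^u\in\mathcal P_m^+$ and $Z=\nabla F(\nabla u)$. If $m=2$, then $Z$ is Lipschitz and $\operatorname{div}Z$ is bounded. If $m\ge3$, we apply Theorem 3.4 on all translates of $Q$. When $m=\infty$, we use it with a finite order large enough for the Hölder exponent of $\nabla F$ near the bounded set $\nabla u(\mathbb R^d)$. The additional hypothesis holds because the curves $t\mapsto\nabla u(x+te)$ are of class $C^{m-1}$. This also proves (2).

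In all cases $S_F(q)$ is a function whose $L^1$ norms on the translates of $Q$ are uniformly bounded. For $p\in\mathcal P_m^+$, the ratio of the maximum to the minimum of $p$ on these cubes is uniformly bounded as well. Hence $S_F(q)\in\mathcal L(\mathcal P_m)$.

Since $Z$ is bounded and $p,\nabla p\in L^1$, we may integrate by parts, using expanding cutoffs. With $v=\ln p$, this gives
$$\Phi_F(p)-p\cdot S_F(q)=\int p\,\big[F(\nabla v)-F(\nabla u)-\nabla F(\nabla u)\cdot(\nabla v-\nabla u)\big]dx .$$
The right side is nonnegative and vanishes for $p=q$. If $F$ is strictly convex, it vanishes only when $v-u$ is constant.

For the remaining assertions we assume only that $\Phi_F$ has a weak subgradient at each point of $\mathcal P_m^+$. Lemma 2.1 gives uniqueness and shows that $F\in C^1$.

*Necessity of $(\mathrm H_m)$.* For $|e|=1$ and $0<s\le1$, put
$$\omega(\xi,e,s)=e\cdot\big(\nabla F(\xi+se)-\nabla F(\xi-se)\big).$$
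Suppose that $\omega\le Cs^\alpha$ for $\xi$ in a bounded set. By convexity,
$$0\le F(\xi+\eta)-F(\xi)-\nabla F(\xi)\cdot\eta\le C|\eta|^{1+\alpha},\qquad|\eta|\le1 .$$
For $|\eta|=|\xi'-\xi|=s\le1/2$, it follows that
$$\nabla F(\xi')\cdot\eta\le F(\xi'+\eta)-F(\xi')\le\nabla F(\xi)\cdot\eta+C(2s)^{1+\alpha}.$$
So $\nabla F$ is Hölder continuous of order $\alpha$ on that set.

If $(\mathrm H_m)$ fails, we can therefore find $\xi_j\to\xi_0$, unit vectors $e_j$ and $s_j\to0$ such that the numbers $\omega_j=\omega(\xi_j,e_j,s_j)$ are positive and
$$s_j\,\omega_j^{1-n}\to0\quad\text{for every finite }n\le m .$$
Also $\omega_j\to0$, by continuity of $\nabla F$.

Take disjoint balls $U_1,U_2,\dots$ inside the unit ball, with radii $r_i$. Let $\chi_i\in C_c^\infty(U_i)$ equal $1$ on the concentric ball $U_i'$ of half the radius. Put $\ell_{ij}=r_i^d\omega_j$ and
$$v_{ij}(x)=\chi_i(x)\big[(\xi_j-\xi_0)\cdot x+s_j\ell_{ij}\sin(e_j\cdot x/\ell_{ij})\big].$$
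For fixed $i$, we have $v_{ij}\to0$ in $C^n$ for every finite $n\le m$. Choose $j=j(i)$ so large that $\|v_{ij}\|_{C^{\min(i,m)}}\le2^{-i}$ and $\ell_{ij}\le r_i/(100d)$. Then $u=\xi_0\cdot x+\sum_iv_{i,j(i)}$ is of class $C^m$.

On $U_i'$ we have $\nabla u=\xi_j+s_j\cos(t/\ell_{ij})e_j$, where $t=e_j\cdot x$. There $\operatorname{div}Z$ is the derivative in $t$ of $e_j\cdot Z$, which changes by $\omega_j$ in each half-period. Hence
$$\int_{U_i'}|\operatorname{div}Z|\,dx\ge c_d\,r_i^d\,\omega_j/\ell_{ij}=c_d>0 .$$
The sum over $i$ diverges, contradicting Lemma 2.1.

*Necessity of $(\mathrm A_m)$.* Let $\gamma$ be a $C^m$ curve and $f=F\circ\gamma$. By Lemma 2.3(a), it suffices to work near a point, say $t=0$, at which $\gamma'\ne0$.

For $x$ near $0$, the equation $x\cdot\gamma'(t)=t$ has a unique small solution $t(x)$. It is of class $C^{m-1}$, and $\nabla t$ is a positive multiple of $\gamma'(t)$. The function
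$$u(x)=x\cdot\gamma(t(x))-t(x)^2/2$$
has gradient $\gamma(t(x))$, so it is of class $C^m$. By Lemma 2.1, the field $Z=\nabla F(\gamma(t(x)))$ has integrable divergence near $0$.

Let $\zeta\ge0$ be a test function of small support with $\zeta(0)>0$. For test functions $\tau$ of one variable supported near $0$,
$$\int\tau'(t(x))\,\zeta\,Z\cdot\nabla t\,dx=-\int\tau(t(x))\,(\zeta\operatorname{div}Z+Z\cdot\nabla\zeta)\,dx .$$
We have $Z\cdot\nabla t=f'(t)|\nabla t|/|\gamma'(t)|$. The coarea formula therefore turns this identity into $\int\tau'f'R\,dt=-\int\tau g\,dt$, where $g\in L^1$ and
$$R(t)=\frac1{|\gamma'(t)|}\int_{\{x\cdot\gamma'(t)=t\}}\zeta\,d\mathcal H^{d-1}.$$
Thus $f'R$ is absolutely continuous near $0$. Since $R$ is $C^1$ and positive there, $f'$ is absolutely continuous near $0$. ∎

*Proof of Theorem 3.3.* Sufficiency follows from (2) and the local integrability of $L_F$. For necessity, let $S$ be proper, with entropy $\Phi$. We regularise $s$ without destroying convexity and then use the classical Helmholtz symmetry condition for variational equations (cf. Anderson and Duchamp, 1980; Parry et al., 2012).

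*Step 1: regularisation.* Fix an open ball $U$ and $\chi\in C_c^\infty$ with $\chi=1$ on $U$. Consider the Fréchet space of smooth functions $h$ supported in $\operatorname{supp}\chi$. For each $p$, the map $h\mapsto\Phi(p+h)$ is finite, convex and Borel on the open set $\{p+h>0\}$. It is therefore continuous: some sublevel set is non-meagre, and by convexity and Pettis's theorem it has an interior point.

For $z=(\eta,A)\in\mathbb R^d\times\mathrm{Sym}_d$, let $\theta_z(x)=\chi(x)(\eta\cdot x+x\cdot Ax/2)$. For a mollifier $\kappa$ in $z$ and for $x\in U$, put
$$\Phi^\kappa(p)=\int\Phi(pe^{\theta_z})\kappa(z)\,dz,\qquad s^\kappa(x,\xi,B)=\int e^{\theta_z(x)}s(\xi+\eta+Ax,B+A)\kappa(z)\,dz .$$
Then $\Phi^\kappa$ is convex, and a change of variables shows that $s^\kappa$ is smooth. As $\kappa$ concentrates at $0$, we have $\Phi^\kappa\to\Phi$ pointwise and $s^\kappa\to s$ in $L^1_{\rm loc}$.

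Let $h\in C_c^\infty(U)$ with $q+h>0$, and put $q_t=q+th$. The convex function $t\mapsto\Phi(q_te^{\theta_z})$ has the subgradient $(he^{\theta_z})\cdot S(q_te^{\theta_z})$. Integrating in $t$ and $z$ gives
$$\Phi^\kappa(q+h)-\Phi^\kappa(q)=\int_0^1\!\!\int h\,s^\kappa(x,\nabla\ln q_t,D^2\ln q_t)\,dx\,dt .\tag{8}$$
The local integrability of $s$ justifies the use of Fubini's theorem.

*Step 2: the form of $s$.* Let $a=\partial_Bs^\kappa$ and $b=\partial_\xi s^\kappa$, evaluated along $u=\ln q$. By (8), the second derivative of $\Phi^\kappa$ at $q$ in the directions $q\varphi_1,q\varphi_2$, with $\varphi_1,\varphi_2\in C_c^\infty(U)$, is
$$\int q\varphi_1\big(\operatorname{tr}(aD^2\varphi_2)+b\cdot\nabla\varphi_2\big)dx .$$
Symmetry of this form gives $qb=\operatorname{div}(qa)$. The form then equals $-\int q\,\nabla\varphi_1\cdot a\nabla\varphi_2\,dx$. It is nonnegative on the diagonal, so rapidly oscillating test functions give $a\le0$. Written out, $qb=\operatorname{div}(qa)$ reads
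$$\partial_{\xi_i}s^\kappa=\sum_j\Big(\xi_j+\partial_{x_j}+\sum_lB_{jl}\partial_{\xi_l}\Big)a_{ij}+\sum_j\partial_Ba_{ij}[\partial_jD^2u].\tag{9}$$

The derivatives of $u$ at a point can be prescribed freely, so the last sum vanishes identically. Taking $D^3u=e\otimes e\otimes e$ and contracting with $e$ shows that $s^\kappa$ is affine in $B$ along every direction $e\otimes e$. The same is then true of each derivative $e'\cdot ae'$. Being nonpositive, these derivatives are constant along such directions, and the directions span $\mathrm{Sym}_d$. Thus $s^\kappa$ is affine in $B$.

All these relations pass to the distributional limit. Hence
$$s(\xi,B)=c(\xi)+\operatorname{tr}(a(\xi)B)\quad\text{a.e.},$$
with $a,c\in L^1_{\rm loc}$ and $a\le0$. Comparing coefficients in (9) gives
$$\nabla c=a\xi,\qquad2\partial_ia_{jl}=\partial_ja_{il}+\partial_la_{ij}.$$
The second identity makes $\partial_ia_{jl}$ symmetric in all three indices. By the Poincaré lemma, $a=-D^2F$ for a convex function $F\in W^{2,1}_{\rm loc}$. After adding a constant to $F$, the first identity gives $c=F-\xi\cdot\nabla F$. We may use the same $F$ for every ball $U$, since $a$ and $c$ are determined by $s$.

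*Step 3: identification of the rule.* Almost everywhere equality of score functions is not yet enough, because $(\nabla u,D^2u)$ ranges over a null set. We therefore compare entropies.

For mollifications $F_j$ of $F$, the rules $S_{F_j}$ are proper, and their score functions converge to $s$ in $L^1_{\rm loc}$. Passing to the limit in (8) for these rules shows that (8) holds with $\Phi_F$ in place of $\Phi$ and with the same $s^\kappa$. Letting $\kappa$ concentrate at $0$ and enlarging $U$, we get
$$\Phi(q+h)-\Phi(q)=\Phi_F(q+h)-\Phi_F(q)$$
for all $h\in C_c^\infty$ with $q+h>0$. So $S(q)$ is a weak subgradient of $\Phi_F$ at every $q$. Lemma 2.1 gives $S=S_F$, and the necessity part of the preceding proof gives $(\mathrm H_\infty)$ and $(\mathrm A_\infty)$. ∎

## Appendix B. Some Additional Facts

The following example shows that the divergence in Theorem 3.4 cannot be replaced by the full derivative.

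**Example B.1.** Let $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. On $\mathbb R^2$, put
$$F(\xi)=\xi_1^2+|\xi_2|^{3/2}+cW(\xi),\qquad W(\xi)=\sum_{j\ge0}2^{-j}\sin(2^j\xi_1)\,\xi_2\,\chi(2^{3j/2}\xi_2).$$
The $j$-th term has gradient $O(2^{-j})$ and Hessian $O(2^{j/2})$. Hence $\nabla F$ is locally Hölder continuous of order $1/2$. The function $W$ vanishes for $|\xi_2|\ge1$, and for $0<|\xi_2|<1$,
$$|\partial_1^2W|\le C,\qquad|\partial_1\partial_2W|\le C\big(1+\big|\ln|\xi_2|\big|\big),\qquad|\partial_2^2W|\le C|\xi_2|^{-1/3}.$$
For small $c>0$, the Hessian of $F$ is therefore positive definite off the axis $\{\xi_2=0\}$. Being $C^1$, the function $F$ is convex.

Let $\gamma$ be a $C^2$ curve and $f=F\circ\gamma$. Then $f'$ is $C^1$ where $\gamma_2\ne0$, and it equals $2\gamma_1\gamma_1'$ where $\gamma_2=\gamma_2'=0$. The remaining points form a countable set. Lemma 2.3 gives $(\mathrm A_2)$, so $\Phi_F$ has a unique proper scoring rule on $\mathcal P_3^+$.

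Nevertheless, for $u=x_1^2/2$,
$$\nabla F(\nabla u)=\Big(2x_1,\ c\sum_{j\ge0}2^{-j}\sin(2^jx_1)\Big).$$
The second component is a Weierstrass function with no finite derivative at any point (Hardy, 1916). The field thus has bounded variation on no open set.
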